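\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,mathtools,amssymb}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\|#1\right\|}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\Q{\mathbb{Q}}
\def\M{\mathbb{M}}
\def\E{\mathbb{E}}
\def\Sph{\mathbb{S}}
\def\ind{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{definition}[prop]{Definition}
\numberwithin{prop}{subsection}

\title{Phase retrieval by well-chosen binary questions:\\ How accurate can the principal eigenspace be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
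Domel-White and Bodmann recover a unit vector in $\R^{2n}$ or $\C^{2n}$, up to a phase, from $m$ binary questions. Each question asks which of two complementary $n$-dimensional subspaces is closer to the vector, and the estimate is a principal eigenvector of the average of the projections onto the closer subspaces. Their subspaces are independent and uniformly distributed. We ask how accurate this algorithm becomes when the subspaces, and the nonnegative weights in the average, are chosen as well as possible. Let $N$ be the real dimension of one subspace. For fixed $n$, we prove that the optimal root mean square error is of order exactly $m^{-1/2-1/(2N)}$, and that the optimal worst-case error has the same order up to a power of $\log m$. The optimal subspaces come from lattices in division algebras over $\Q$ or $\Q(i)$. The lower bound is explicit in the dimension. For $2N\le m\le e^N$, it shows that independent subspaces already give the optimal worst-case error of the algorithm up to logarithmic factors. With equal weights, we attain the optimal exponent in $\R^2$, $\R^4$, $\R^8$, $\R^{16}$, $\C^2$ and $\C^4$, and the exponent $1/2+1/(2N+2)$ in all other cases.
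\end{abstract}

\section{Introduction}\label{sec:Intro}

This paper studies the choice of measurements in one-bit phase retrieval. In the model of Domel-White and Bodmann \cite{DB}, a unit vector $x$ in a real or complex space of dimension $2n$ is compared with subspaces $V_1,\dots,V_m$ of dimension $n$. For each $j$ we learn only whether $V_j$ or $V_j^\perp$ is closer to $x$. The Principal Eigenspace Program (PEP) averages the projections onto the closer subspaces and estimates $X=xx^*$ by the projection $\hat X$ onto a principal eigenvector of the average. Earlier estimators of this kind appear in \cite{PV,MR}.

For independent, uniformly distributed subspaces, it is shown in \cite{DB} that $C\delta^{-2}n\log n$ questions give accuracy $\delta$ for a fixed input, and that $C\delta^{-2}n^2\log(n/\delta)$ questions do so for all inputs. The authors explain that they use random subspaces because no natural construction of optimal ones is apparent.

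Our goal is to construct optimal subspaces for (PEP) and to determine what they gain. We allow nonnegative weights in the average. Rational weights amount to running the original algorithm on a list with repetitions, and a repeated question needs to be asked only once. Let $N=n$ in the real case and $N=2n$ in the complex case. There are three main results.

\emph{Lower Bound.} Let $\ell=\min\{N,\log(4m)\}$. For any $m$ subspaces and any weights, the root mean square error $e_2$ and the worst-case error $e_\infty$ of (PEP) satisfy
\[
 e_2\ge c\,\ell^{-1/4}m^{-\frac12-\frac1{2N}},\qquad
 e_\infty\ge c\min\Big\{1,\ \sqrt N\,\ell^{-1/4}m^{-\frac12-\frac1{2N}}\Big\},
\]
with an absolute constant $c>0$. See Theorem~\ref{thm:Lower}. For $2N\le m\le e^N$, independent subspaces attain the second bound up to logarithmic factors, see Proposition~\ref{prop:iid}.

\emph{Pointwise Bound.} There is a random choice of $m$ subspaces and weights such that every fixed input satisfies
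\[
 \big(\E\|\hat X-X\|^2\big)^{1/2}\le C_n\,m^{-\frac12-\frac1{2N}}.
\]
See Theorem~\ref{thm:Pointwise}. Thus, in fixed dimension, the number of weighted questions that (PEP) needs for root mean square accuracy $\delta$ is of order exactly $\delta^{-2N/(N+1)}$.

\emph{Uniform Bound.} There are $m\ge2$ subspaces and weights such that all inputs satisfy
\[
 \|\hat X-X\|\le C_n\,m^{-\frac12-\frac1{2N}}(\log m)^{n+\frac32}.
\]
See Theorem~\ref{thm:Uniform}. Theorem~\ref{thm:Equal} obtains this exponent with equal weights in six spaces. One of them is $\R^{16}$, the space used for the experiments in \cite{DB}, where the optimal exponent is therefore $9/16$. In the other spaces we only show that the optimal exponent for equal weights lies between $\frac12+\frac1{2N+2}$ and $\frac12+\frac1{2N}$. We do not estimate the constants $C_n$.

Exponents of the form $\frac12+\frac1{2s}$ are familiar from Beck's work on spherical caps \cite{Beck} and from the approximation of the ball by zonotopes \cite{BLM}. The closest result in one-bit sensing is due to Bilyk and Lacey \cite{BL}. They found this exponent for the distortion of the best tessellations of an $s$-dimensional sphere by hyperplanes. In their setting, signals and questions range over manifolds of the same dimension $s$. Here the questions form a Grassmannian of dimension $nN$, and jittered sampling as in \cite{Beck,BL} gives $s=nN$. The signals form a projective space of dimension $2N-1$ or $2N-2$, which is the value of $s$ in Matou\v{s}ek's general discrepancy bound \cite{Mat} for the underlying set system. For $n\ge2$, the true value $s=N$ is smaller than both.

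The reason is that the answer to a question, as a function of the subspace, is essentially a Radon transform. It therefore satisfies John's differential equations \cite{John}, and in matrix coordinates its Fourier transform is concentrated near the matrices of rank one. Orders in division algebras are lattices that stay far from these matrices. Such lattices are known from space-time coding \cite{SRS,ORBV}. We use them in a noncommutative version of Frolov's cubature rule \cite{Fro}, randomized in the manner of Krieg and Novak \cite{KN} and Ullrich \cite{Ull}.

The lower bound concerns (PEP), and other decoders can be more accurate. In a Gaussian model with thresholded magnitudes, Chen and Yuan \cite{CY} obtain errors of order $n/m$, up to logarithms, by refining a spectral estimate with gradient descent. Their bound for the spectral estimate itself decays like $m^{-1/2}$. See \cite{CLLW} for consistent decoders in a model with random projections.

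The remainder of this section describes the model. Section~\ref{sec:Lower} proves the lower bound, Section~\ref{sec:Pointwise} the pointwise bound, and Section~\ref{sec:Uniform} the uniform bounds.

\textbf{Notation:} The field $\F$ is $\R$ or $\C$, with $\beta=\frac12$ or $\beta=1$ respectively, so $N=2\beta n$. The unit sphere of $\F^{2n}$ is denoted by $\Sph$ and identified with the real sphere $S^{2N-1}$. Integrals over $\Sph$ use the uniform probability measure. We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|\cdot\|$ for the operator norm, and we set $\sign(0)=1$. The relation $\asymp$ means that the ratio lies between two positive constants. Constants are absolute in Sections~\ref{sec:Intro} and~\ref{sec:Lower}. Afterwards they may depend on $n$ and on fixed cutoff functions, but never on $m$ or $x$.

\subsection{Weighted Measurement Model}

We represent a rank-$n$ orthogonal projection $P$ on $\F^{2n}$ by the reflection $R=2P-I$. The range of $P$ is at least as close to $x$ as its complement exactly when $x^*Rx\ge0$. Let $\cl R$ be the set of these reflections. For a finite measure $\nu$ on $\cl R$, put
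\[
 M_\nu(x)=\int\sign(x^*Rx)\,R\,d\nu(R).
\]

\begin{definition}
A \emph{design of size $m$} is a probability measure $\cl P=\sum_{j=1}^m w_j\delta_{R_j}$ with $R_j\in\cl R$ and $w_j\ge0$. It has \emph{equal weights} if all $w_j=1/m$.
\end{definition}

The weighted average of the projections onto the closer subspaces is $\frac12(I+M_{\cl P}(x))$, and the program of \cite{DB} reads
\begin{equation}\tag{PEP}
 \text{maximize }\ \tr\big[\tfrac12(I+M_{\cl P}(x))Y\big]\quad\text{subject to }\ Y\succeq0,\ \tr Y\le1 .
\end{equation}
Its solutions are the convex combinations of projections onto principal eigenvectors of $M_{\cl P}(x)$. They do not change if all weights are multiplied by a positive number. For each string of answers we fix one solution $\hat X$. Our results hold for every such choice. The errors are
\[
 e_2(\cl P)=\Big(\int_\Sph\|\hat X-X\|^2\Big)^{1/2},\qquad e_\infty(\cl P)=\sup_{x\in\Sph}\|\hat X-X\| .
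\]

\subsection{Recovery from a Spectral Gap}

We recall two facts from \cite[Section 2]{DB}. Let $\mu_0$ be the uniform probability measure on $\cl R$. If one of $x$ and $R$ is fixed and the other is uniformly distributed, then $x^*Rx$ has the density
\[
 \omega(t)=\omega(0)(1-t^2)^{N/2-1}\ \text{ on }(-1,1),\qquad
 \omega(0)=\frac{\Gamma(\frac{N+1}2)}{\sqrt\pi\,\Gamma(\frac N2)}\asymp\sqrt N .
\]
This is also the density of one coordinate on $S^N$. The matrix $M_{\mu_0}(x)$ has trace zero and commutes with the unitaries that fix $x$, so
\begin{equation}\label{eq:Mean}
 M_{\mu_0}(x)=g_0\Big(X-\frac{I-X}{2n-1}\Big),\qquad g_0=\int|t|\,\omega(t)\,dt=\frac{2\omega(0)}N\asymp N^{-1/2}.
\end{equation}

\begin{lem}\label{lem:Gap}
Let $M_0,M$ be Hermitian. Suppose that $x\in\Sph$ is a principal eigenvector of $M_0$, and that the two largest eigenvalues of $M_0$ differ by at least $\kappa>0$. If $\hat X$ is a convex combination of projections onto principal eigenvectors of $M$, then $\|\hat X-X\|\le2\kappa^{-1}\|M-M_0\|$.
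\end{lem}
\begin{proof}
By convexity we may assume that $\hat X$ has rank one. Then
\[
 \kappa\|\hat X-X\|^2\le\tr[M_0(X-\hat X)]\le\tr[(M_0-M)(X-\hat X)]\le2\|M-M_0\|\,\|\hat X-X\|.\qedhere
\]
\end{proof}

\section{Lower bound for every choice of subspaces}\label{sec:Lower}

Fix a design $\cl P$ of size $m$ and define functions on $\Sph$ by
\[
 f_j(x)=x^*R_jx,\qquad F(x)=\sum_{j=1}^m w_j|f_j(x)|.
\]
Let $\nabla$ be the gradient on the sphere. The proof has three steps:
\begin{enumerate}
\item[(1)] Accurate recovery forces $\nabla F$ to be small.
\item[(2)] The norm $\|\nabla F\|_2^2$ is a weighted sum of the squared norms of certain spherical harmonics.
\item[(3)] These harmonics cannot all be small, because $m$ subspaces do not fill the sphere at scales below $m^{-1/N}$.
\end{enumerate}

\subsection{The recovery error controls $\nabla F$}

\begin{lem}\label{lem:Gradient}
We have $e_2(\cl P)\ge\frac14\|\nabla F\|_2$ and $e_\infty(\cl P)\ge\min\big\{\frac1{4\pi},\frac{\sqrt N}8\|\nabla F\|_2\big\}$.
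\end{lem}
\begin{proof}
Write $M=M_{\cl P}(x)$ and $F_{\max}=\max F\le1$. For $y\in\Sph$ we have $|y^*My|\le F(y)$, so $\|M\|\le F_{\max}$. Wherever no $f_j$ vanishes,
\[
 \nabla F(x)=2(I-X)Mx=2(MX-XM)x .
\]
Since $\hat X$ commutes with $M$, we may replace $X$ by $X-\hat X$ in the commutator. Hence
\begin{equation}\label{eq:Grad}
 |\nabla F(x)|\le4F_{\max}\|\hat X-X\|\quad\text{almost everywhere},
\end{equation}
which proves the first claim.

The function $F$ is Lipschitz and even, so every point is within geodesic distance $\pi/2$ of a maximizer. By (\ref{eq:Grad}), $F\ge F_{\max}(1-2\pi e_\infty)$. If $e_\infty\le1/(4\pi)$, then
\[
 F_{\max}\le2\int_\Sph F\le2\Big(\int t^2\omega(t)\,dt\Big)^{1/2}=\frac2{\sqrt{N+1}} .
\]
Inserting this in (\ref{eq:Grad}) proves the second claim.
\end{proof}

\subsection{Expansion of $F$ in spherical harmonics}

Let $p_k$ be the orthonormal polynomials for $\omega$, with $p_k(1)>0$. These Gegenbauer polynomials satisfy
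\begin{equation}\label{eq:ODE}
 (1-t^2)p_k''-Ntp_k'=-k(k+N-1)p_k .
\end{equation}
Set
\[
 Y_k=\sum_jw_j\,p_k(f_j),\qquad b_k=\|Y_k\|_2^2,\qquad \gamma_k=\frac{\sqrt N}{k^{3/2}(k+N)^{1/2}} .
\]
The vanishing of $Y_1,\dots,Y_p$ is the condition for a tight $p$-fusion frame in the sense of Bachoc and Ehler \cite{BE}. Below, $\sum'$ denotes a sum over even $k\ge2$.

\begin{lem}\label{lem:Expansion}
The function $p_k(f_j)$ is a spherical harmonic of degree $2k$, and $\|\nabla F\|_2^2\asymp\sum'\gamma_kb_k$.
\end{lem}
\begin{proof}
Since $R_j^2=I$ and $\tr R_j=0$, we have $|\nabla f_j|^2=4(1-f_j^2)$ and $\Delta f_j=-4Nf_j$ on the sphere. By (\ref{eq:ODE}), $p_k(f_j)$ is an eigenfunction of $-\Delta$ with eigenvalue $4k(k+N-1)$. This is the eigenvalue for degree $2k$.

Expand $|t|=\sum g_kp_k(t)$, where only even $k$ occur. Then $F=\sum g_kY_k$ and
\[
 \|\nabla F\|_2^2={\sum}'\,4k(k+N-1)\,g_k^2\,b_k .
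\]
Multiplying (\ref{eq:ODE}) by $|t|\omega(t)$ and integrating by parts twice gives
\[
 2\omega(0)p_k(0)-Ng_k=-k(k+N-1)g_k,\qquad\text{so}\qquad g_k=-\frac{2\omega(0)p_k(0)}{(k-1)(k+N)} .
\]
For even $k\ge2$, the standard formulas for the norm of a Gegenbauer polynomial and its value at zero \cite[Section 4.7]{Sz} give
\[
 \omega(0)p_k(0)^2=\frac{2k+N-1}{2\pi}\cdot\frac{\Gamma(\frac{k+1}2)\,\Gamma(\frac{k+N-1}2)}{\Gamma(\frac k2+1)\,\Gamma(\frac{k+N}2)}\asymp\sqrt{\frac{k+N}k}.
\]
Here we used $\Gamma(s+\frac12)/\Gamma(s)\asymp\sqrt s$ for $s\ge\frac12$. Together with $\omega(0)\asymp\sqrt N$, this yields $4k(k+N-1)g_k^2\asymp\gamma_k$.
\end{proof}

\subsection{A positive kernel (Lower Bound)}

The next step keeps only the diagonal terms in a sum of nonnegative terms, a device familiar from Montgomery's work on irregularities of distribution \cite{Mon}.

\begin{lem}\label{lem:Positive}
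With $\ell=\min\{N,\log(4m)\}$, we have $\sum'\gamma_kb_k\ge c\,\ell^{-1/2}m^{-1-1/N}$.
\end{lem}
\begin{proof}
Let $D_k$ be the dimension of the space of spherical harmonics of degree $k$ on $S^N$. Then $\sum_kD_kz^k=(1+z)(1-z)^{-N}$, and so $D_k\le2\binom{k+N-1}k$. For $0<r<1$, the Poisson kernel of $S^N$ has the expansion
\[
 \frac{1-r^2}{(1-2rt+r^2)^{(N+1)/2}}=\sum_{k\ge0}r^k\sqrt{D_k}\,p_k(t).
\]
Let $h_r$ be its even part in $t$, and put $z=r^2$. Since $h_r\ge0$ and $\sum_jw_j^2\ge1/m$,
\[
 1+{\sum}'D_kz^kb_k=\Big\|\sum_jw_jh_r(f_j)\Big\|_2^2\ge\sum_jw_j^2\|h_r(f_j)\|_2^2\ge\frac1m\sum_{k\text{ even}}D_kz^k\ge\frac{(1-z)^{-N}}{2m}.
\]
Set $z_0=1-(4m)^{-1/N}$. For $z_0\le z<1$ it follows that
\[
 {\sum}'D_kz^k(1-z)^Nb_k\ge\frac1{4m}.
\]
Multiply by $z^{-3/2}$ and integrate over $[z_0,1]$. On the left, the coefficient of $b_k$ is at most
\[
 D_k\int_0^1z^{k-3/2}(1-z)^Ndz\le2N\,\frac{\Gamma(k-\frac12)\,\Gamma(k+N)}{\Gamma(k+1)\,\Gamma(k+N+\frac12)}\le C\sqrt N\,\gamma_k .
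\]
Therefore
\[
 C\sqrt N\,{\sum}'\gamma_kb_k\ge\frac{z_0^{-1/2}-1}{2m}\ge\frac{1-z_0}{4m\sqrt{z_0}} .
\]
The claim follows from $1-z_0\ge\frac14m^{-1/N}$ and $Nz_0\le\ell$.
\end{proof}

Combining Lemmas~\ref{lem:Gradient}, \ref{lem:Expansion} and \ref{lem:Positive} gives the lower bound.

\begin{thm}\label{thm:Lower}
There is an absolute constant $c>0$ such that every design $\cl P$ of size $m$ on $\F^{2n}$ satisfies
\[
 e_2(\cl P)\ge c\,\ell^{-1/4}m^{-\frac12-\frac1{2N}},\qquad
 e_\infty(\cl P)\ge c\min\Big\{1,\ \sqrt N\,\ell^{-1/4}m^{-\frac12-\frac1{2N}}\Big\},
\]
where $\ell=\min\{N,\log(4m)\}$.
\end{thm}

For $2N\le m\le e^N$, this says that $e_\infty\ge c\sqrt{N/m}\,(\log m)^{-1/4}$. A standard symmetrization argument shows that this is sharp up to logarithms. It also removes a factor $n$ from the number of questions in the uniform bound of \cite{DB}. The analogous estimate for Gaussian measurements is \cite[Theorem 2.6]{CY}.

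\begin{prop}\label{prop:iid}
If $m\ge2N$, the weights are equal, and the $R_j$ are independent with law $\mu_0$, then $\E\,e_\infty(\cl P)\le C\sqrt{N\log(m/N)/m}$.
\end{prop}
\begin{proof}
Let $\cl N$ be a $\frac14$-net of $\Sph$ with at most $9^{2N}$ points, so that $\|M\|\le2\max_{y\in\cl N}|y^*My|$ for Hermitian $M$. Any $m\ge2N$ real quadratic polynomials in $2N$ variables have at most $(Cm/N)^{2N}$ sign patterns \cite{PR}. We symmetrize, condition on the $R_j$, and apply the maximal inequality for finitely many Rademacher sums. This gives
\[
 \E\sup_x\|M_{\cl P}(x)-M_{\mu_0}(x)\|\le\frac Cm\sqrt{N\log(m/N)}\ \Big(\E\max_{y\in\cl N}\sum_j(y^*R_jy)^2\Big)^{1/2}.
\]
The even moments of $\omega$ are at most those of a centered Gaussian of variance $1/N$. Hence $\E\exp(N(y^*R_jy)^2/4)\le\sqrt2$. By Jensen's inequality, the expectation on the right is at most $\frac4N\log(9^{2N}2^{m/2})\le Cm/N$. Now use (\ref{eq:Mean}) and Lemma~\ref{lem:Gap}.
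\end{proof}

\section{Optimal questions for a fixed input signal}\label{sec:Pointwise}

From now on $n$ is fixed. By Lemma~\ref{lem:Gap}, it suffices to find a cubature rule that approximates $M_{\mu_0}(x)$. We proceed as follows:
\begin{enumerate}
\item[(1)] We write $M_{\mu_0}(x)$ as a sum of integrals over $n\times n$ matrices.
\item[(2)] The Fourier transforms of the integrands are small at frequencies of large determinant.
\item[(3)] There is a lattice rule whose error involves only such frequencies.
\end{enumerate}

\subsection{Matrix coordinates for subspaces}

Let $\M=\F^{n\times n}$, a real Euclidean space of dimension $d=nN$ with inner product $\langle\xi,A\rangle=\operatorname{Re}\tr(\xi^*A)$. The Fourier transform is $\widehat u(\xi)=\int u(A)e^{-2\pi i\langle\xi,A\rangle}dA$, and $\partial^\alpha$ denotes a partial derivative in real coordinates. For $A\in\M$, let $P_A$ be the projection onto the graph $\{(y,Ay):y\in\F^n\}$, and put
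\[
 R_A=2P_A-I,\qquad f_x(A)=x^*R_Ax,\qquad \rho(A)=\det(I+A^*A)^{-\beta}.
\]

A \emph{cutoff} is a compactly supported function $\chi$ on $\M$ of Gevrey class $2$. This means that for some $C$,
\[
 \|\partial^\alpha\chi\|_\infty\le C^{k+1}k^{2k}\qquad\text{whenever }k\ge1\text{ and }|\alpha|\le k .
\]
Nonzero nonnegative cutoffs exist with support in any given ball. The Gevrey class contains the real analytic functions and is preserved by products, by reciprocals of nonvanishing functions and by analytic changes of variables \cite[Chapter 1]{Rod}.

\begin{lem}\label{lem:Charts}
There are unitaries $U_1,\dots,U_r$ on $\F^{2n}$ and nonnegative cutoffs $\chi_1,\dots,\chi_r$ such that
\[
 \int\varphi\,d\mu_0=\sum_{i=1}^r\int_\M\chi_i(A)\,\varphi(U_iR_AU_i^*)\,dA
\]
for every bounded Borel function $\varphi$. Moreover, for compact $K\subset\M$, $x\in\Sph$ and $t>0$, the set $\{A\in K:|f_x(A)|\le t\}$ has volume at most $C_Kt$.
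\end{lem}
\begin{proof}
The map $A\mapsto R_A$ is an analytic chart of $\cl R$, in which $\mu_0$ has a positive analytic density. Transfer a nonzero nonnegative cutoff to $\cl R$. By compactness, finitely many of its unitary conjugates have a strictly positive sum. Dividing by this sum gives a partition of unity, and multiplying by the density gives the $\chi_i$. The second claim holds because the density is bounded below on $K$ and $\omega$ is bounded near zero.
\end{proof}

\subsection{Fourier decay in terms of the determinant}

The following inequality is the source of the exponent in our upper bounds. The determinant has degree $n$, but it costs only one power of $|\xi|$.

\begin{lem}\label{lem:John}
Let $x\in\Sph$, let $h$ be a bounded Borel function on $[-1,1]$, and put $\Psi=\rho\cdot h(f_x)$. For all $\chi\in C_c^\infty(\M)$ and $\xi\in\M$,
\[
 |\det\xi|\,\big|\widehat{\chi\Psi}(\xi)\big|\le C(1+|\xi|)\sum_{|\alpha|\le n}\big|\widehat{(\partial^\alpha\chi)\Psi}(\xi)\big|,
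\]
where $C$ depends only on $n$.
\end{lem}
\begin{proof}
Let $\partial_{ij}=\partial/\partial A_{ij}$, understood as the holomorphic Wirtinger derivative if $\F=\C$. We first verify John's equations
\begin{equation}\label{eq:John}
 (\partial_{ij}\partial_{kl}-\partial_{il}\partial_{kj})\Psi=0
\end{equation}
in the sense of distributions. The map $y\mapsto(y,Ay)$ multiplies volume by $1/\rho(A)$. Hence, for each integer $s\ge0$,
\[
 \int_{\F^n}e^{-|y|^2-|Ay|^2}\,|x^*(y,Ay)|^{2s}\,dy=c_s\,\rho(A)\,|P_Ax|^{2s}
\]
with $c_s>0$. For fixed $y$, the integrand has the form $\phi(Ay)$ with $\phi$ smooth. The derivative
\[
 \partial_{ij}\partial_{kl}[\phi(Ay)]=y_jy_l\,(\partial_i\partial_k\phi)(Ay)
\]
is symmetric in $j$ and $l$. Since $f_x(A)=2|P_Ax|^2-1$, differentiation under the integral proves (\ref{eq:John}) for polynomials $h$. The equations are preserved under bounded pointwise limits of $h$, so they hold for all bounded Borel $h$.

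By Laplace expansion, every minor of order at least two of the matrix $(\partial_{ij})$ annihilates $\Psi$. Let $\Omega=\det(\partial_{ij})$, with cofactors $\Omega_{ij}$. We expand $\Omega(\chi\Psi)$ by the product rule and the formula for the determinant of a sum. Each term applies a minor to $\Psi$ and the complementary minor to $\chi$, so only minors of order zero and one on $\Psi$ remain. Using $\sum_{i,j}\partial_{ij}\Omega_{ij}=n\Omega$, we obtain
\[
 \Omega(\chi\Psi)=(\Omega\chi)\Psi+\sum_{i,j}(\Omega_{ij}\chi)\,\partial_{ij}\Psi=(1-n)(\Omega\chi)\Psi+\sum_{i,j}\partial_{ij}\big[(\Omega_{ij}\chi)\Psi\big].
\]
Take Fourier transforms. The modulus of the symbol of $\Omega$ is a positive multiple of $|\det\xi|$.
\end{proof}

\begin{cor}\label{cor:Decay}
Let $\chi$ be a cutoff and $u=\chi\cdot h(f_x)$, where $h$ is Borel and $|h|\le1$. The following bounds hold with $C$ depending only on $n$ and $\chi$.
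\begin{enumerate}
\item[(a)] If $h=\sign$ and $\lambda\ge1$, then $\displaystyle\int_{|\det\xi|\ge\lambda}|\widehat u(\xi)|^2d\xi\le C/\lambda$.
\item[(b)] For every integer $k\ge1$ and invertible $\xi$, $\displaystyle|\widehat u(\xi)|\le C\Big(\frac{Ck^{2n}(1+|\xi|)}{|\det\xi|}\Big)^k$.
\end{enumerate}
\end{cor}
\begin{proof}
Write $u=(\chi/\rho)\Psi$, where $\chi/\rho$ is again a cutoff, and put $u_\alpha=\partial^\alpha(\chi/\rho)\,\Psi$.

(a) For $|\alpha|\le n$, the function $u_\alpha$ is the product of $\sign(f_x)$ and a fixed function in $C_c^\infty$. On compact sets, $f_x$ is Lipschitz uniformly in $x$. The volume bound in Lemma~\ref{lem:Charts} thus gives $\|u_\alpha(\cdot+B)-u_\alpha\|_2^2\le C|B|$ for $|B|\le1$. Averaging over $|B|\le1/\lambda$ and using Plancherel's theorem, we find
\[
 \int\min\{1,|\xi|/\lambda\}^2\,|\widehat{u_\alpha}(\xi)|^2\,d\xi\le C/\lambda .
\]
When $|\det\xi|\ge\lambda$, Lemma~\ref{lem:John} and the identity $u_0=u$ give
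\[
 |\widehat u(\xi)|\le C\big(\lambda^{-1}+\min\{1,|\xi|/\lambda\}\big)\sum_{|\alpha|\le n}|\widehat{u_\alpha}(\xi)| .
\]
Squaring and integrating proves (a).

(b) Apply Lemma~\ref{lem:John} $k$ times. This produces at most $C^k$ terms $|\widehat{u_\alpha}(\xi)|$ with $|\alpha|\le nk$. Each is at most $\|u_\alpha\|_1\le C^{nk+1}(nk)^{2nk}$.
\end{proof}

\subsection{Lattices from division algebras}

The following lemma is classical.

\begin{lem}\label{lem:Lattice}
There is a lattice $\cl O\subset\M$ of full rank such that $|\det\xi|\ge1$ for all nonzero $\xi\in\cl O$.
\end{lem}
\begin{proof}
Let $K=\Q$ if $\F=\R$ and $K=\Q(i)$ if $\F=\C$. By the classification of central simple algebras over number fields \cite[Section 32]{Rei}, there is a central division algebra $\cl D$ over $K$ with local invariants $1/n$ and $-1/n$ at two finite places and zero elsewhere, and $\dim_K\cl D=n^2$. It splits at infinity, so $\cl D\otimes_\Q\R\cong\M$, and the reduced norm becomes the determinant. Any order $\cl O$ in $\cl D$ is a full lattice in $\M$. The reduced norm of a nonzero element of $\cl O$ is a nonzero element of $\mathbb Z$ or $\mathbb Z[i]$.
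\end{proof}

Fix such a lattice and let $q\ge2$. Choose $T$ uniformly from $\cl B=\{T\in\M:\|T-I\|\le\frac12\}$. Let $\Lambda$ be the dual lattice of $qT\cl O$, and let $v\asymp q^{-d}$ be the covolume of $\Lambda$. Given $T$, choose $Z$ uniformly from $\M/\Lambda$. The next lemma and its proof follow \cite[Theorem 1]{Ull}, with the determinant in place of the product of coordinates.

\begin{lem}\label{lem:Frolov}
For every bounded Borel function $u$ on $\M$ with compact support,
\[
 \E\,\Big|v\sum_{A\in\Lambda+Z}u(A)-\int u\Big|^2\le Cq^{-d}\int_{|\det\eta|\ge(q/2)^n}|\widehat u(\eta)|^2\,d\eta .
\]
\end{lem}
\begin{proof}
By Parseval's identity on $\M/\Lambda$, the expectation over $Z$ is $\sum_{\xi\in\cl O\setminus\{0\}}|\widehat u(qT\xi)|^2$. The substitution $\eta=qT\xi$ has Jacobian $q^d|\det\xi|^N$. Hence the full expectation equals
\[
 \frac{q^{-d}}{\operatorname{vol}\cl B}\int|\widehat u(\eta)|^2\,W(\eta)\,d\eta,\qquad
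 W(\eta)=\sum_{\xi\in\cl O\setminus\{0\}:\ \eta\in q\cl B\xi}|\det\xi|^{-N}.
\]
Fix $\eta$ with $W(\eta)>0$, and put $s=q^{-n}|\det\eta|$. If $\xi$ contributes to $W(\eta)$, then $s=|\det T|\,|\det\xi|$ for some $T\in\cl B$. Thus $s\ge2^{-n}$ and $|\det\xi|\ge(2/3)^ns$.

For each contributing $\xi$, the matrix $q\xi\eta^{-1}=T^{-1}$ has norm at most $2$. The difference of two such matrices has determinant of modulus at least $1/s$, so its norm is at least $s^{-1/n}$. Comparing volumes, at most $(1+4s^{1/n})^d\le Cs^N$ elements $\xi$ contribute. Therefore $W\le C$, and $W(\eta)=0$ unless $|\det\eta|\ge(q/2)^n$.
\end{proof}

\subsection{Accuracy of $\hat X$ (Pointwise Result)}

\begin{thm}\label{thm:Pointwise}
For each $n$ there is $C_n$ with the following property. For every $m\ge1$, there is a random design of size $m$ on $\F^{2n}$ such that
\[
 \E\|\hat X-X\|^2\le C_n\,m^{-1-1/N}\qquad\text{for every }x\in\Sph .
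\]
\end{thm}
\begin{proof}
The error never exceeds $1$, so we may assume that $m$ is large. Let $\nu$ give weight $v\chi_i(A)$ to $U_iR_AU_i^*$, for $1\le i\le r$ and $A\in\Lambda+Z$. The points of $\Lambda$ are $c/q$-separated, so at most $Cq^d$ weights are nonzero. Choose $q\asymp m^{1/d}$ so that this number is at most $m$. The total weight is positive for large $q$, and our design is the normalization of $\nu$.

By Lemma~\ref{lem:Charts}, each entry of $M_\nu(x)-M_{\mu_0}(x)$ is a sum of $r$ errors of the lattice rule. The integrands have the form $\chi\cdot\sign(f_{U_i^*x})$, where $\chi$ is an entry of $\chi_i(A)U_iR_AU_i^*$ and hence a cutoff. Lemma~\ref{lem:Frolov} and Corollary~\ref{cor:Decay}(a) give
\[
 \E\|M_\nu(x)-M_{\mu_0}(x)\|^2\le Cq^{-d-n}\le Cm^{-1-1/N}.
\]
The theorem follows from (\ref{eq:Mean}) and Lemma~\ref{lem:Gap}.
\end{proof}

Integrating over $x$ and comparing with Theorem~\ref{thm:Lower} determines the optimal order.

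\begin{cor}
For fixed $n$, the infimum of $e_2(\cl P)$ over all designs of size $m$ is of order $m^{-1/2-1/(2N)}$.
\end{cor}

Changing each weight by at most $m^{-2}$ changes $M_\nu(x)$ by at most $1/m$. The weights may therefore be taken rational, here and in Theorem~\ref{thm:Uniform}.

\section{Questions that are accurate for all input signals}\label{sec:Uniform}

A second moment bound does not allow a union bound over the inputs, so we now perturb the lattice points independently. The steps are:
\begin{enumerate}
\item[(1)] For the integrands that we need, $\mu_0$ can be replaced by a mixture of $m$ measures whose supports have diameter about $m^{-1/N}$.
\item[(2)] Drawing one reflection from each measure gives uniformly accurate recovery.
\item[(3)] Mixtures with equal coefficients give designs with equal weights.
\end{enumerate}
An actual partition of $\cl R$ into $m$ sets cannot have all diameters below $cm^{-1/(nN)}$. For $n\ge2$ and large $m$, the measures in step (1) therefore leave most of $\cl R$ uncovered.

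\subsection{A substitute for a fine partition}

\begin{definition}
A finite measure $\nu$ on $\cl R$ \emph{matches $\mu$ within $\eta$} if, for all $x\in\Sph$ and all Borel functions $h$ with $|h|\le1$,
\[
 \abs{\int h(x^*Rx)\,d(\nu-\mu)(R)}\le\eta\quad\text{and}\quad\norm{\int h(x^*Rx)\,R\,d(\nu-\mu)(R)}\le\eta .
\]
\end{definition}

\begin{prop}\label{prop:Partition}
For all sufficiently large $m$, there is a convex combination $\sum_{j=1}^mw_j\nu_j$ of probability measures on $\cl R$ that matches $\mu_0$ within $m^{-2}$, such that $w_j\le C/m$ and the support of each $\nu_j$ has diameter at most $Cm^{-1/N}(\log m)^{2n+2}$.
\end{prop}
\begin{proof}
Let $\Lambda$ be the dual lattice of $q\cl O$, with covolume $v$. Let $\theta$ be a nonnegative cutoff of integral one supported in the unit ball, and put $\theta_\epsilon(A)=\epsilon^{-d}\theta(A/\epsilon)$ for $0<\epsilon\le1$. For $1\le i\le r$ and $B\in\Lambda$, take the image of the measure
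\[
 v\,\chi_i(A)\,\theta_\epsilon(A-B)\,dA
\]
under $A\mapsto U_iR_AU_i^*$. Each image has mass at most $Cq^{-d}$ and support of diameter at most $C\epsilon$. At most $Cq^d$ of them are nonzero, and we choose $q\asymp m^{1/d}$ so that this number is at most $m$. Let $\nu$ be their sum.

Poisson summation gives
\[
 v\sum_{B\in\Lambda}\theta_\epsilon(A-B)=1+\sum_{\xi\in q\cl O\setminus\{0\}}\widehat\theta(\epsilon\xi)\,e^{2\pi i\langle\xi,A\rangle}.
\]
By Lemma~\ref{lem:Charts}, each scalar entry in the definition of matching is thus bounded by a sum of $r$ expressions
\[
 \Sigma=\sum_{\xi\in q\cl O\setminus\{0\}}|\widehat\theta(\epsilon\xi)|\,|\widehat u(-\xi)| ,
\]
where $u$ is as in Corollary~\ref{cor:Decay} and its cutoff comes from a fixed finite list.

In this sum, $|\det\xi|\ge q^n$ and $|\xi|\ge q$. Corollary~\ref{cor:Decay}(b) and integration by parts give, for integers $k,l\ge1$,
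\[
 |\widehat u(-\xi)|\le C\big(Ck^{2n}q^{-n}|\xi|\big)^k,\qquad|\widehat\theta(\epsilon\xi)|\le C\Big(\frac{Cl^2}{\epsilon|\xi|}\Big)^l .
\]
Take $l=k+d+1$. Since $\sum_{\xi}|\xi|^{-d-1}\le C$, we obtain
\[
 \Sigma\le C\Big(\frac{C_1k^{2n+2}}{\epsilon q^n}\Big)^k\Big(\frac{k^2}\epsilon\Big)^{d+1},
\]
where $C_1\ge1$ does not depend on $k,q,\epsilon$. The choice $\epsilon=eC_1k^{2n+2}q^{-n}$ gives $\Sigma\le Ce^{-k}q^{n(d+1)}$. Now let $k=\lceil C_2\log m\rceil$ with $C_2$ large. Then $\Sigma\le m^{-3}$ and $\epsilon\asymp m^{-1/N}(\log m)^{2n+2}$, which is at most $1$ for large $m$.

Thus $\nu$ matches $\mu_0$ within $Cm^{-3}$. In particular, its mass is $1+O(m^{-3})$. Normalizing $\nu$ and its summands, and adding terms of weight zero if needed, completes the proof.
\end{proof}

\subsection{Uniform accuracy by independent sampling}

Call a probability measure $\mu$ on $\cl R$ \emph{admissible} if there is $\kappa>0$ such that, for all $x\in\Sph$ and $t>0$:
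\begin{itemize}
\item $x$ is a principal eigenvector of $M_\mu(x)$, with spectral gap at least $\kappa$;
\item $\mu\{R:|x^*Rx|\le t\}\le t/\kappa$.
\end{itemize}
The measure $\mu_0$ is admissible. The next lemma adapts the jittered sampling argument of \cite{Beck,BL}.

\begin{lem}\label{lem:Sampling}
Let $\mu$ be admissible, $m\ge2$ and $1/m\le\epsilon\le1$. Suppose that a convex combination $\nu=\sum_{j=1}^mw_j\nu_j$ of probability measures matches $\mu$ within $C_0/m$, and that $w_j\le C_0/m$. Suppose also that all but at most $\epsilon m$ of the $\nu_j$ have support of diameter at most $\epsilon$. Draw $R_j$ from $\nu_j$ independently. Then, with probability at least $1-1/m$, the design $\cl P=\sum_jw_j\delta_{R_j}$ satisfies
\[
 e_\infty(\cl P)\le C\Big(\sqrt{\frac{\epsilon\log m}m}+\frac{\log m}m\Big),
\]
where $C$ depends only on $n$, $\mu$ and $C_0$.
\end{lem}
\begin{proof}
Fix $x$. Matching gives $\nu\{|x^*Rx|\le t\}\le Ct$ for $t\ge1/m$, and $\|\E M_{\cl P}(x)-M_\mu(x)\|\le C_0/m$. If the support of $\nu_j$ has diameter at most $\epsilon$ and $R_j^0$ is a fixed point in it, then
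\[
 \|\sign(x^*R_jx)R_j-\sign(x^*R_j^0x)R_j^0\|\le\epsilon+2\cdot\ind\{|x^*R_jx|\le\epsilon\}.
\]
Hence every entry of $M_{\cl P}(x)$ has variance at most
\[
 \frac Cm\big(\epsilon^2+\nu\{|x^*Rx|\le\epsilon\}\big)+\epsilon m\cdot\frac C{m^2}\le\frac{C\epsilon}m .
\]
The sum $S(x)=\sum_jw_j\ind\{|x^*R_jx|\le2/m\}$ has mean at most $C/m$ and variance at most $C/m^2$. All summands are bounded by $C_0/m$. For $L\ge1$, Bernstein's inequality shows that, with probability at least $1-Ce^{-L}$,
\begin{equation}\label{eq:Bernstein}
 \|M_{\cl P}(x)-M_\mu(x)\|\le C\Big(\sqrt{\frac{\epsilon L}m}+\frac Lm\Big)\quad\text{and}\quad S(x)\le\frac{CL}m .
\end{equation}

Take a $1/m$-net of $\Sph$ with at most $(3m)^{2N}$ points, and let $L$ be a large multiple of $\log m$. With probability at least $1-1/m$, (\ref{eq:Bernstein}) holds on the whole net. Given $y\in\Sph$, choose $x$ in the net with $|x-y|\le1/m$. The answers for $x$ and $y$ can differ only when $|x^*R_jx|\le2/m$, so $\|M_{\cl P}(y)-M_{\cl P}(x)\|\le2S(x)$. Apply Lemma~\ref{lem:Gap} with $M=M_{\cl P}(y)$ and $M_0=M_\mu(x)$, and use $\|xx^*-yy^*\|\le2/m$.
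\end{proof}

\begin{thm}\label{thm:Uniform}
For each $n$ there is $C_n$ such that, for every $m\ge2$, some random design $\cl P$ of size $m$ on $\F^{2n}$ satisfies
\[
 e_\infty(\cl P)\le C_n\,m^{-\frac12-\frac1{2N}}(\log m)^{n+\frac32}
\]
with probability at least $1-1/m$.
\end{thm}
\begin{proof}
We may assume that $m$ is large. Apply Lemma~\ref{lem:Sampling} to the measures of Proposition~\ref{prop:Partition}, with $\mu=\mu_0$ and $\epsilon=Cm^{-1/N}(\log m)^{2n+2}$.
\end{proof}

\subsection{Designs with equal weights}

Finally, we count every repetition of a question toward $m$.

\begin{thm}\label{thm:Equal}
Let $m\ge2$.
\begin{enumerate}
\item[(a)] On every $\F^{2n}$ there is a design of size $m$ with equal weights such that
\[
 e_\infty(\cl P)\le C_n\,m^{-\frac12-\frac1{2N+2}}(\log m)^{n+\frac32}.
\]
\item[(b)] On $\R^2$, $\R^4$, $\R^8$, $\R^{16}$, $\C^2$ and $\C^4$ there is a design of size $m$ with equal weights such that
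\[
 e_\infty(\cl P)\le C\,m^{-\frac12-\frac1{2N}}\log m .
\]
\end{enumerate}
\end{thm}
\begin{proof}
We may again assume that $m$ is large.

(a) Apply Proposition~\ref{prop:Partition} with $m'=\lceil m^{N/(N+1)}\rceil$ in place of $m$. The resulting measure $\nu=\sum_jw_j\nu_j$ matches $\mu_0$ within $(m')^{-2}\le1/m$. Divide $[0,1]$ into consecutive intervals $I_j$ of lengths $w_j$, and put
\[
 \nu_i'=m\sum_j\operatorname{length}\big(I_j\cap[\tfrac{i-1}m,\tfrac im]\big)\,\nu_j,\qquad1\le i\le m .
\]
These are probability measures with average $\nu$. All but at most $m'$ of them coincide with one of the $\nu_j$. Lemma~\ref{lem:Sampling} therefore applies with $\epsilon=Cm^{-1/(N+1)}(\log m)^{2n+2}$.

(b) We use the Hopf maps. Identify $\F^{2n}$ with $\mathbb K^2$, where $\mathbb K$ is the algebra of real numbers, complex numbers, quaternions or octonions, of real dimension $N$. For a unit vector $z=(t,b)\in\R\oplus\mathbb K$, define
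\[
 J_z(x_1,x_2)=(tx_1+bx_2,\ \bar bx_1-tx_2).
\]
This is a symmetric involution of trace zero that depends linearly on $z$. For $N=2,4$ it commutes with right multiplication by $i$, which covers the two complex cases. For $x\in\Sph$,
\[
 x^*J_zx=\langle z,H(x)\rangle,\qquad H(x)=(|x_1|^2-|x_2|^2,\ 2x_1\bar x_2)\in S^N .
\]
In particular $x^*J_{H(x)}x=1$, so $J_{H(x)}x=x$.

For a unitary $U$, let $\tau_U$ be the law of $UJ_zU^*$ when $z$ is uniform on $S^N$. Under $\tau_U$, the variable $x^*Rx$ has density $\omega$, and
\[
 M_{\tau_U}(x)=g_0\,UJ_{H(U^*x)}U^*,\qquad M_{\tau_U}(x)\,x=g_0x .
\]
The matrix $M_{\tau_U}(x)$ is continuous in $(U,x)$, and its Haar average over $U$ is $M_{\mu_0}(x)$. By the uniform law of large numbers, some finite average $\mu=\frac1s\sum_{i=1}^s\tau_{W_i}$ satisfies $\|M_\mu(x)-M_{\mu_0}(x)\|\le g_0/2$ for all $x$. Then $M_\mu(x)x=g_0x$, while (\ref{eq:Mean}) shows that the eigenvalues on $x^\perp$ are at most $g_0/2$. Thus $\mu$ is admissible.

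The sphere $S^N$ has a partition into $\lfloor m/s\rfloor$ sets of equal measure and diameter at most $Cm^{-1/N}$ \cite{Leo}. This writes $\mu$ as an average of $s\lfloor m/s\rfloor$ probability measures whose supports have diameter at most $Cm^{-1/N}$. Add fewer than $s$ point masses to obtain exactly $m$ measures. Their average matches $\mu$ within $2s/m$, and Lemma~\ref{lem:Sampling} applies with $\epsilon=Cm^{-1/N}$.
\end{proof}

By Theorem~\ref{thm:Lower}, the exponent in (b) is optimal. We do not know whether equal weights can attain the exponent $\frac12+\frac1{2N}$ in the remaining dimensions.

\end{document}
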